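\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NNF}{\texttt{NNF}}
\newcommand{\DNF}{\texttt{DNF}}
\newcommand{\dDNNF}{\texttt{d-DNNF}}
\newcommand{\dD}{\texttt{d-D}}
\newcommand{\sle}{\sqsubseteq}

\begin{document}

\title{Neutral Algebraic Model Counting on Polynomial-Size NNF Circuits for All Safe Unions of Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algebraic model counting (AMC) is usually solved by evaluating a decomposable circuit in a semiring. Lifted inference in probabilistic databases relies on inclusion--exclusion, and thus on subtraction. We show that semiring evaluation matches lifted inference once decomposability is given up. For every fixed safe union of conjunctive queries, we construct in polynomial time an \NNF\ circuit that evaluates to the exact algebraic model count of the lineage. The same circuit works in every commutative semiring, provided that the labels of $v$ and $\neg v$ sum to one. Unless the polynomial hierarchy collapses, no unsafe query has such circuits of polynomial size. The construction rests on a general theorem on \DNF s of at most logarithmic width. If the probability of such a \DNF\ is a sum of its terms, each weighted by a signed multilinear polynomial in the remaining variables, and the weights have constant-free arithmetic circuits of polynomial size and formal degree, then subtraction can be eliminated at polynomial cost.
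\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{KVD12} observed that many inference tasks are solved by one algorithm: read the disjunctions of a circuit in negation normal form (\NNF) as semiring sums and its conjunctions as semiring products. They determined classes of circuits on which this computes the algebraic model count. For \emph{neutral} tasks, in which the labels of $v$ and $\neg v$ sum to one, the class is \dDNNF. These tasks include probabilistic inference, sensitivity analysis and gradients.

Probabilistic databases provide a sharp test of the reach of this algorithm. \citet{DS12} proved that a union of conjunctive queries (UCQ) is either \#P-hard or \emph{safe}, in which case lifted inference computes its probability in polynomial time. Lifted inference uses inclusion--exclusion, which has no counterpart in a semiring, and a long line of work asks whether circuits can replace it. The answer is negative for ordered binary decision diagrams \citep{JS13}, decision-\texttt{DNNF} \citep{BLRS17} and structured \dDNNF\ \citep{BS17}. Even for \dD\ circuits, which extend \dDNNF\ by internal negation, polynomial constructions cover only special cases \citep{Monet20}. A conjecture that would have covered all safe queries \citep{AMS24} was recently refuted \citep{Wilhelm26}.

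All these languages ensure soundness by a condition on each node. The definition of soundness given by \citet{KVD12} asks for less, namely that the value at the root is correct. We show that this difference is enough to capture all safe queries.

Our first contribution is a \emph{subtraction elimination theorem} (Theorem~\ref{th:main}). Suppose that the probability of a \DNF\ of width $k$ is written as $\sum_t t\,H_t$, where $t$ ranges over its terms and $H_t$ is a multilinear polynomial in the variables outside $t$. The $H_t$ may take negative values. If they have constant-free arithmetic circuits of size and formal degree at most $s$, we construct an \NNF\ that is sound for all neutral tasks, in time polynomial in $s$, $2^k$ and the size of the \DNF. For monotone \DNF s of width two, such an arithmetic circuit for the probability itself suffices (Theorem~\ref{th:two}).

Our second contribution is to show that the lineage of every fixed safe UCQ has an expression of this form. It can therefore be compiled in polynomial time into an \NNF\ that is sound for all neutral tasks. Unless the polynomial hierarchy collapses, the safe queries are exactly the UCQs with such circuits of polynomial size (Theorem~\ref{th:safe}).

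Our circuits are not decomposable, so the question for \dD\ circuits is not settled here. We count semiring operations, and the degree of intermediate values may be exponential. Rational probabilities can still be read off exactly in polynomial time.

Section~\ref{sec:amc} defines the setting and states the elimination theorem, which is proved in Section~\ref{sec:elim}. Section~\ref{sec:safe} treats safe queries, and Section~\ref{sec:concl} lists remaining questions.

\section{Neutral Algebraic Model Counting}\label{sec:amc}

We recall the task, reduce soundness to a polynomial identity, state the main theorem, and relate it to earlier work. An \NNF\ over variables $v_1,\dots,v_n$ is a rooted acyclic circuit of $\vee$- and $\wedge$-nodes whose leaves are literals, $\top$ or $\bot$.

\begin{definition}[Neutral Soundness]
Let $(\mathcal A,\oplus,\otimes,e^\oplus,e^\otimes)$ be a commutative semiring and let $\alpha$ map literals to $\mathcal A$. The \emph{algebraic model count} of a theory $T$ is
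\[
\mathbf A(T)=\bigoplus_{I\models T}\ \bigotimes_{l\in I}\alpha(l).
\]
The labeling is \emph{neutral} if $\alpha(v)\oplus\alpha(\neg v)=e^\otimes$ for all $v$. An \NNF\ is evaluated by replacing $\vee,\wedge,\bot,\top,l$ with $\oplus,\otimes,e^\oplus,e^\otimes,\alpha(l)$. It is \emph{neutrally sound} for $T$ if it evaluates to $\mathbf A(T)$ for every commutative semiring and every neutral labeling.
\end{definition}

Truth assignments are neutral labelings in the Boolean semiring, so a neutrally sound circuit is logically equivalent to $T$. It also handles tasks in which all sums $\alpha(v)\oplus\alpha(\neg v)$ are invertible, such as weighted model counting with positive weights: divide the labels by these sums and multiply the result by their product.

From now on we identify $v_i$ with an indeterminate $p_i$ and $\neg v_i$ with $1-p_i$, and write $\bar l=1-l$. A \emph{term} is a consistent set of literals, identified with their product. Every node of an \NNF\ then has a \emph{value} in $\mathbb Z[p]$, and $\mathbf A(T)$ becomes the multilinear polynomial $F_T$ that gives the probability of $T$.

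\begin{theorem}[Soundness as an Identity]\label{th:prob}
An \NNF\ is neutrally sound for $T$ if and only if its value is $F_T$.
\begin{proof}
The labeling in $\mathbb Z[p]$ is neutral, which gives one direction. For the other, label $v_i$ and $\neg v_i$ with separate indeterminates $x_i$ and $y_i$, and expand both the circuit and $\mathbf A(T)$ in $\mathbb N[x,y]$. Multiply every monomial by powers of the sums $x_i+y_i$, so that both polynomials become homogeneous of a common degree $d$ in each pair $(x_i,y_i)$. This changes no value under a neutral labeling. The products $\prod_i p_i^{j_i}(1-p_i)^{d-j_i}$ are linearly independent, so the two padded polynomials have the same coefficients.
\end{proof}
\end{theorem}

For instance, $(v_1\wedge v_1)\vee(v_1\wedge\neg v_1)$ is not decomposable, but its value is $p_1^2+p_1(1-p_1)=p_1$. The errors made at its two conjunctions compensate each other.

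An \emph{arithmetic circuit} has variables, $0$ and $1$ as leaves, and binary gates $+$, $-$ and $\times$. The \emph{formal degree} is $1$ at a leaf, the maximum over the children at $\pm$, and their sum at $\times$. The \emph{complexity} of a circuit is its size plus its formal degree.

\begin{definition}[Signed Split]
Let $T$ be a \DNF\ with $m$ terms over $n$ variables. A \emph{signed split} of $T$ gives for every term $t$ an arithmetic circuit for a multilinear polynomial $H_t$ that contains no variable of $t$, such that
\[
F_T=\sum_{t}t\,H_t .
\]
Its complexity is $n+m$ plus the total complexity of these circuits.
\end{definition}

For example, the majority function has the signed split $p_1p_2+p_2p_3+p_1p_3(1-2p_2)$, whose last weight can be negative. A split with nonnegative weights always exists, since each model can be charged to the first term it satisfies \citep{KL83}, but those weights may be hard to compute.

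\begin{theorem}[Subtraction Elimination]\label{th:main}
Let $T$ be a \DNF\ whose terms have at most $k$ literals. From a signed split of complexity $s$, a neutrally sound \NNF\ for $T$ can be constructed in time polynomial in $s$ and $2^k$.
\end{theorem}

When the inputs are unrelated indeterminates, removing subtraction can cost an exponential factor \citep{Valiant80,JS82}. The same holds for removing a single negation from a \dD\ circuit while keeping decomposability \citep{ABLV26}. Division sometimes makes up for subtraction \citep{FGK16}, but semirings do not provide it. Positivity theorems such as that of \citet{Handelman88} write a strictly positive polynomial on the cube as a nonnegative combination of products of the $p_i$ and $1-p_i$, without a polynomial bound on circuit size.

The closest earlier result we know is due to \citet{Hrubes20}. If $f$ has degree $d$ and a small arithmetic circuit, then $(1+\sum_i x_i)^d+\epsilon f$ has a small monotone circuit for sufficiently small $\epsilon>0$. Lemma~\ref{lem:bounds}(a) below is a version of this idea. Theorem~\ref{th:main} differs in that nothing is added to $F_T$, which typically vanishes on whole faces of the cube, and no fractional constants are available.

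The proof borrows several other tools. Computing with biased coins through Bernstein polynomials comes from Bernoulli factories \citep{vN51,KO94,NP05}. Shifting the rounding thresholds to make digits reproducible follows \citet{SZ99}. Binary arithmetic inside algebraic certificates appears in \citet{AGHT20}. We also use the method of conditional expectations \citep{ES73}.

\section{Eliminating Subtraction}\label{sec:elim}

Fix $T$ and its split, with $m,k\ge1$, and put
\[
F=F_T,\qquad U=\sum_t t,\qquad V=\sum_i p_i(1-p_i).
\]
An \NNF\ with value $X$ certifies that $X\ge0$ on $[0,1]^n$. We build the circuit for $F$ by deriving increasingly strong inequalities of this kind. We first certify $F\ge0$ up to a small absolute error, and then up to a small multiple of $U$. This yields a circuit for an integer multiple of $F$. The last step removes that integer.

In this section, sizes and running times are polynomial in $s$, $2^k$ and the bit lengths of the numerical parameters of the statement at hand. A polynomial is \emph{easy} if we have an arithmetic circuit of polynomial complexity for it. The letter $M$ denotes an efficiently computable positive integer of polynomial bit length, which may grow from one occurrence to the next. For a term $A$, we write $H|_A$ for $H$ with the literals of $A$ set to true, and $\partial_iH=H|_{v_i}-H|_{\neg v_i}$.

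\subsection{Circuits as Certificates}

All constructions add nodes to one shared \NNF. We call a polynomial a \emph{node} once it is the value of a node. A nonnegative integer becomes a node by repeated doubling, at a cost linear in its bit length.

\begin{definition}[Certified Inequalities, Coins]
For $X,Y\in\mathbb Q[p]$, we write $X\sle Y$ if $Y-X$ is a node. We write $X\preceq Y$ if $K(Y-X)$ is a node for a positive integer $K$ of polynomial bit length, the \emph{multiplier}. A \emph{coin} is a polynomial $u$ with $0\sle u\sle1$.
\end{definition}

To assert such an inequality is to assert that the required nodes can be added in polynomial time. Both relations are transitive and are preserved by addition and by multiplication with a node. The relation $\preceq$ is also preserved by scaling with a positive rational. Addition takes the least common multiple of the multipliers, and scaling multiplies the multiplier by a denominator. After polynomially many steps, every multiplier thus divides the product of the initial multipliers and the denominators used, and still has polynomial length.

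We may also \emph{substitute} coins $u_i$ for the $p_i$ in a certified inequality, by copying its circuit with $u_i$ and $1-u_i$ at the leaves. Copies will be nested at most three deep.

\begin{lemma}[Coins]\label{lem:coins}
\leavevmode
\begin{enumerate}
\item[(a)] A product of coins is a coin, and $1-\prod_ju_j\sle\sum_j(1-u_j)$.
\item[(b)] Let $u$ be a coin and $J$ a power of two. At a cost polynomial in $\log J$, the power $u^J$ is a coin and $0\sle Ju^{J-1}\sle\sum_{j<J}u^j\sle J$. Hence
\[
J(1-u)u^{J-1}\sle1-u^J\sle J(1-u).
\]
\end{enumerate}
\begin{proof}
For (a), use $1-\prod_ju_j=\sum_j(1-u_j)\prod_{j'<j}u_{j'}$. For (b), repeated squaring gives the coins $u^{2^i}$. Now $\sum_{j<J}u^j=\prod_{i<\log_2J}(1+u^{2^i})$, and $2u^{2^i}\sle1+u^{2^i}\sle2$. Multiplying by $1-u$ gives the last claim.
\end{proof}
\end{lemma}

A \emph{point} is a tuple $x$ of polynomials with $0\sle Kx_i\sle K$ for some positive integer $K$ of polynomial length. A tuple of coins is a point with $K=1$.

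\begin{lemma}[Bounds]\label{lem:bounds}
Let $H$ be easy. The following hold with $M$ depending only on $n$ and the circuit of $H$.
\begin{enumerate}
\item[(a)] $\pm H(x)\preceq M$ for every point $x$, and $\pm H(x)\sle M$ if $x$ consists of coins.
\item[(b)] If $H$ is multilinear and $x,y$ are points with $\pm(x_i-y_i)\preceq\delta$ for all $i$, then $\pm(H(x)-H(y))\preceq M\delta$.
\item[(c)] $\pm A\,(H-H|_A)\sle MV$ for every term $A$.
\end{enumerate}
\begin{proof}
(a) We bound the gates in order, using the multiplier $K^d$ at a gate of formal degree $d$. Leaves have bound $1$, and bounds add at $\pm$-gates. If $X$ and $Y$ have bounds $M_1$ and $M_2$, then $XY$ has bound $3M_1M_2$, because
\begin{equation}\label{eq:prod}
3M_1M_2\pm XY=(M_1+X)(M_2\pm Y)+M_2(M_1-X)+M_1(M_2\mp Y).
\end{equation}
By induction, the bound at the $j$th gate is at most $\frac13(3\cdot2^j)^d$.

(b) Apply (a) and \eqref{eq:prod} to $H(x)-H(y)=\sum_i(x_i-y_i)\,\partial_iH(y_{<i},x_{>i})$.

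(c) For a literal $l$ we have $H-H|_l=\bar l\,H'$ with $H'$ easy. It is computed gate by gate, using $(XY)'=X'Y+X|_l\,Y'$ at products. By (a), $\pm l(H-H|_l)\sle Ml\bar l\sle MV$. Set the literals of $A$ one at a time and add the resulting inequalities, each multiplied by the remaining literals of $A$, which are coins.
\end{proof}
\end{lemma}

A coin $e$ behaves like a bit where $e(1-e)$ is small. The next lemma decides, for such coins, whether an integer expression is at least $1$ or at most $0$.

\begin{lemma}[Sign]\label{lem:sign}
Let $D$ be an easy polynomial evaluated at coins $e_1,\dots,e_r$, and let $W=\sum_je_j(1-e_j)$. There is a coin $\sigma$ with
\[
\sigma(1-\sigma)\sle MW,\qquad\sigma(1-D)\sle MW,\qquad(1-\sigma)D\sle MW,
\]
where $M$ depends only on the arithmetic circuit and not on the coins.
\begin{proof}
Apply a Boolean gate with at most three inputs to coins by evaluating its multilinear extension. The result $g$ is a coin, since $g$ is a sum of products over the true rows of the truth table and $1-g$ is the sum over the false rows. A true row and a false row disagree on some input. Hence $g(1-g)\sle16\sum_e e(1-e)$, with $e$ ranging over the inputs. The $j$th gate of a Boolean circuit on $e_1,\dots,e_r$ therefore satisfies $g(1-g)\sle48^jW$.

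The equations $\mathrm{and}(x,y)=xy$ and $x+y+z=\mathrm{xor}(x,y,z)+2\,\mathrm{maj}(x,y,z)$ are polynomial identities. So schoolbook addition and multiplication, with all carries kept, are exact on binary expansions whose digits are coins. Write $D=D^+-D^-$ by splitting every gate into two subtraction-free parts. Schoolbook arithmetic gives $D^\pm=\sum_{j<\lambda}2^jb_j^\pm$ with coins $b^\pm_j$. Addition increases the larger length by one and multiplication adds the lengths, so $\lambda$ is at most size times formal degree.

One more addition, of $D^+$ and $\sum_j2^j(1-b_j^-)$, gives coins $\sigma$ and $c_j$ with
\[
D+2^\lambda-1=2^\lambda\sigma+\sum_{j<\lambda}2^jc_j .
\]
Thus $1-D\sle2^\lambda(1-\sigma)$ and $D\sle2^\lambda\sigma$. Multiply these by $\sigma$ and $1-\sigma$, respectively. As $\sigma$ is produced by polynomially many Boolean gates, $\sigma(1-\sigma)\sle MW$, and all three claims follow.
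\end{proof}
\end{lemma}

\subsection{Nonnegativity up to an Absolute Error}

Since $V$ vanishes on $\{0,1\}^n$, an inequality $-MV\sle\Phi$ certifies that $\Phi$ is nonnegative at the vertices of the cube. A multilinear $\Phi$ is then nonnegative on the whole cube, because any point can be rounded to a vertex without increasing $\Phi$. To carry out this rounding in a circuit we need the digits of the $p_i$. Polynomials cannot extract digits reliably near a threshold, so we use many sets of thresholds and certify that at least half of them work.

\begin{theorem}[Absolute Error]\label{th:abs}
Let $\Phi$ be easy and multilinear, and suppose that $-MV\sle\Phi$ is certified by a circuit of polynomial size. Then $-\eta\preceq\Phi$ for every rational $\eta>0$.
\begin{proof}
We use a positive integer $L$ and a rational $\epsilon>0$, to be chosen in this order. The bounds $M_0,M_1,M_2$ below do not depend on $\epsilon$, and $M_0$ does not depend on $L$. Put $P=8nL$ and $\gamma=1/(32P)$. Let $N$ be a power of two, polynomial in $P$ and $\log(1/\epsilon)$, with $(N+1)^2\exp(-\gamma^2N/2)\le\epsilon$.

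\medskip\noindent\emph{1. Tests.}
For a coin $u$, let $B_j=\binom Nju^j(1-u)^{N-j}$. These nodes satisfy $\sum_jB_j=1$ and $\sum_j(j/N)B_j=u$. The product $B_jB_{j'}$ is the coin $\binom{2N}{j+j'}u^{j+j'}(1-u)^{2N-j-j'}$ times the hypergeometric probability $\binom Nj\binom N{j'}/\binom{2N}{j+j'}$. If $|j-j'|\ge\gamma N$, this probability is at most $\exp(-\gamma^2N/2)$, by the bound of \citet{Hoeffding63} for sampling without replacement. Hence
\begin{equation}\label{eq:far}
\sum_{|j-j'|\ge\gamma N}B_jB_{j'}\preceq\epsilon .
\end{equation}
The \emph{test} of $u$ at a threshold $\theta\in[0,1]$ produces two coins, the \emph{answer} $e=\sum_{j/N\ge\theta}B_j$ and the \emph{alarm} $\varphi=\sum_{|j/N-\theta|\le\gamma}B_j$. They satisfy
\begin{align}
(1-\varphi)\,e(1-e)&\preceq\epsilon,\label{eq:t1}\\
\pm\varphi\,(u-\theta)&\preceq2\gamma\varphi+\epsilon.\label{eq:t2}
\end{align}
For \eqref{eq:t1}, bound $B_je(1-e)$ by $B_je$ if $j/N<\theta-\gamma$ and by $B_j(1-e)$ if $j/N>\theta+\gamma$. Only pairs occurring in \eqref{eq:far} remain. For \eqref{eq:t2}, expand $u-\theta=\sum_{j'}(j'/N-\theta)B_{j'}$. The coefficient of $B_jB_{j'}$ has absolute value at most $1$ for the pairs in \eqref{eq:far}, and at most $2\gamma$ for the others.

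\medskip\noindent\emph{2. Digits.}
For $a=1,\dots,P$, \emph{track} $a$ uses the threshold $\tau_a=\frac14+\frac a{4P}\in[\frac14,\frac12]$. For each variable it starts with $u_{i0}=p_i$. For $j=0,\dots,L-1$ it tests $u_{ij}$ at $\tau_a$ and at $\tau_a+\frac14$, obtains answers $e_{ij}$ and $e'_{ij}$, and sets
\[
u_{i,j+1}=2u_{ij}-\tfrac12(e_{ij}+e'_{ij}).
\]
This is again a coin. Indeed, it equals $\sum_h(2h/N-d_h)B_h$, where $d_h\in\{0,\frac12,1\}$ is half the number of thresholds that are at most $h/N$. Each coefficient $2h/N-d_h$ lies in $[0,1]$. Its product with $\binom Nh$ is an integer, because $\frac hN\binom Nh$ is an integer, $\binom Nh$ is even for $0<h<N$, and $d_0=0$, $d_N=1$. Unrolling the recurrence gives
\begin{equation}\label{eq:unroll}
2u_{ij}=2^{j+1}p_i-\sum_{j'<j}2^{j-j'-1}(e_{ij'}+e'_{ij'}).
\end{equation}
A track performs $2nL$ tests. Over these tests, let $g_a=\prod(1-\varphi)$ and $W_a=\sum e(1-e)$. By \eqref{eq:t1}, $g_aW_a\preceq2nL\epsilon$.

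\medskip\noindent\emph{3. Rounding.}
Fix a track and put
\[
y_i=p_i-2^{-L}u_{iL}=\sum_{j<L}2^{-j-2}(e_{ij}+e'_{ij}).
\]
Then $y$ is a point with $K=2^{L+1}$. Lemma~\ref{lem:bounds} gives $M_0$ with $\Phi\succeq-M_0$ and $\Phi\succeq\Phi(y)-M_02^{-L}$.

Let $d$ be the formal degree of $\Phi$. For $i=1,\dots,n$ in turn, let
\[
D_i=K^d\,\partial_i\Phi(b_1,\dots,b_{i-1},y_{i+1},\dots,y_n),
\]
let $\sigma_i$ be its coin from Lemma~\ref{lem:sign}, and set $b_i=1-\sigma_i$. The lemma applies because $D_i$ is an easy polynomial in the answers and the earlier $b_j$: scale each gate by $K$ to the power of its formal degree. By induction on $i$,
\[
b_i(1-b_i)\sle MW_a,\qquad-\sigma_iD_i\sle MW_a,\qquad(1-\sigma_i)D_i\sle MW_a,
\]
where $M$ is a product of $n$ integers of polynomial length. Multilinearity gives
\begin{align*}
\Phi(b_{<i},y_{\ge i})-\Phi(b_{\le i},y_{>i})
&=K^{-d}\bigl(y_i\,\sigma_iD_i-(1-y_i)(1-\sigma_i)D_i\bigr)\\
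&\succeq-MW_a .
\end{align*}
Substituting $b$ in the hypothesis gives $\Phi(b)\succeq-M\sum_ib_i(1-b_i)$. Together these yield $\Phi(y)\succeq-M_1W_a$. Multiplying by $g_a$, we obtain
\begin{equation}\label{eq:track}
g_a\Phi\succeq-\kappa,\qquad\text{where }\kappa=M_02^{-L}+2nLM_1\epsilon .
\end{equation}

\medskip\noindent\emph{4. Counting alarms.}
Number the tests in the same way in all tracks, respecting the order of $j$. Let $\psi^a_h=\varphi^a_h\prod_{h'<h}(1-\varphi^a_{h'})$, so that $1-g_a=\sum_h\psi_h^a$. We show that $\psi=\psi^a_h\psi^{a'}_h$ is small for $a>a'$.

Let $u$ and $u'$ be the coins on which the two tracks perform test $h$. Their thresholds differ by $\Delta=\tau_a-\tau_{a'}\in[8\gamma,\frac14]$. By \eqref{eq:unroll}, $D=2(u-u')$ is an integer combination of answers to earlier tests. Let $W$ be the sum of $e(1-e)$ over the earlier tests of both tracks. Then $\psi W\preceq4nL\epsilon$ by \eqref{eq:t1}. By \eqref{eq:t2}, $\pm\psi(D-2\Delta)\preceq8\gamma\psi+4\epsilon$, and therefore
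\[
8\gamma\psi-4\epsilon\preceq\psi D,\qquad8\gamma\psi-4\epsilon\preceq\psi(1-D).
\]
Let $\sigma$ be the coin for $D$ from Lemma~\ref{lem:sign}. Multiply the two inequalities by $1-\sigma$ and $\sigma$ and add them. This gives $8\gamma\psi-4\epsilon\preceq2M\psi W$, so $\psi\preceq M_2\epsilon$.

By Lemma~\ref{lem:coins}(a), for every $h$,
\begin{align*}
\sum_a\psi_h^a
&=1-\prod_a(1-\psi_h^a)+\sum_a\psi^a_h\Bigl(1-\prod_{a'<a}(1-\psi_h^{a'})\Bigr)\\
&\sle1+\sum_{a'<a}\psi_h^a\psi_h^{a'}\ \preceq\ 1+P^2M_2\epsilon .
\end{align*}
If $P^2M_2\epsilon\le1$, summing over $h$ gives $\sum_a(1-g_a)\preceq4nL=P/2$.

\medskip\noindent\emph{5. Averaging.}
Let $g=\frac1P\sum_ag_a$. Then $P(1-g)$ is a node, $1-g\preceq\frac12$, and $g\Phi\succeq-\kappa$ by \eqref{eq:track}. Consequently
\[
\Phi=\sum_{j<L}(1-g)^j\,g\Phi+(1-g)^L\Phi\succeq-2\kappa-M_02^{-L}.
\]
Choose $L$ with $3M_02^{-L}\le\eta/2$. Then choose $\epsilon$ with $4nLM_1\epsilon\le\eta/2$ and $P^2M_2\epsilon\le1$. Both $L$ and $\log(1/\epsilon)$ are polynomial, and hence so is $N$.
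\end{proof}
\end{theorem}

\subsection{From Absolute to Relative Error}

An absolute error cannot be absorbed where $F$ vanishes. The signed split lets us replace it by a multiple of $U$, which vanishes at the same points of the cube. We begin with the vertices.

\begin{lemma}[Vertices]\label{lem:vertex}
$-MVU\sle F$.
\begin{proof}
Order the terms of $T$, and for a term $u$ let $d_u=\prod_{w<u}(1-w)$. Put $G=\sum_uu\,d_u=1-\prod_u(1-u)$. For every term $t$ we have $G|_t=1$ and $F|_t=1$. The polynomial $C=\sum_uu\cdot d_u|_u$ is a node. Since $H_t=H_t|_t$,
\begin{align*}
F&=\sum_tt\,H_t\,G|_t=\sum_{t,u}t\cdot u|_t\cdot(H_td_u)|_t,\\
C&=\sum_uu\cdot d_u|_u\cdot F|_u=\sum_{t,u}u\cdot t|_u\cdot(H_td_u)|_u .
\end{align*}
If $t$ and $u$ conflict, both summands vanish. Otherwise $t\cdot u|_t=u\cdot t|_u$ is the term $t\cup u$. Apply Lemma~\ref{lem:bounds}(c) with $A=u\setminus t$ and with $A=t\setminus u$. It shows that the two summands differ from $(t\cup u)\,(H_td_u)|_{t\cup u}$ by at most $MVt$ and $MVu$, respectively, in the sense of $\sle$. Hence $C-MVU\sle F$.
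\end{proof}
\end{lemma}

As $U\sle m$, Theorem~\ref{th:abs} now applies to $F$.

\begin{theorem}[Relative Error]\label{th:rel}
For every rational $\delta>0$ we have $-\delta U\preceq F$. Moreover, $U\preceq2mF$.
\begin{proof}
We use powers of two $J,J'\ge2$ and a rational $\eta>0$, chosen in this order. The bounds $M$ depend on none of them.

\medskip\noindent\emph{1. Separating small literals.}
For each literal $l$ define the nodes
\[
a_l=l\,\bar l^{\,J},\qquad c_l=\bar l\,l^{J-1},\qquad\rho_l=1-\bar l^{\,J}+c_l,\qquad r_l=l\rho_l=l-a_l+a_{\bar l}.
\]
Informally, $a_l$ equals $l$ where $l$ is very small and is negligible elsewhere. Since $r_l+r_{\bar l}=1$, the tuple $r=(r_{v_1},\dots,r_{v_n})$ consists of coins, and $l(r)=r_l$. We have $a_l+r_l=l(1+c_l)$, and Lemma~\ref{lem:coins} gives
\[
a_l\sle l,\qquad a_l\preceq1/J,\qquad c_l\preceq1/J,\qquad\rho_l\sle2,\qquad\rho_l\sle2Jl .
\]
Let $A$ range over the at most $m2^k$ sets that are contained in some term of $T$. Put $a_A=\prod_{l\in A}a_l$ and
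\[
S=\sum_Aa_A\,F|_A(r)=\sum_t\sum_Aa_A\cdot t|_A(r)\cdot H_t|_A(r).
\]
Fix $t$. The sets $A\subseteq t$ together contribute
\[
H_t(r)\prod_{l\in t}(a_l+r_l)=t\,H_t(r)\prod_{l\in t}(1+c_l).
\]
By Lemma~\ref{lem:bounds}(a) and (b), this differs from $tH_t$ by at most $(M/J)\,t$ in the sense of $\preceq$. A set that conflicts with $t$ contributes nothing. Every other set contains a literal $l_0\notin t$, so $a_A\cdot t|_A(r)\sle2^ka_{l_0}t\preceq2^kt/J$, while $\pm H_t|_A(r)\sle M$. Altogether,
\begin{equation}\label{eq:S}
F\succeq S-(M/J)\,U .
\end{equation}

\medskip\noindent\emph{2. Bounding one summand of $S$.}
Fix $A$, and let $t$ range over the terms that do not conflict with $A$. Note that $a_A\cdot t|_A\sle t$. Define the coins
\[
z_t=\prod_{l\in t\setminus A}(1-\bar l^{\,J'}),\qquad e=1-\prod_t(1-z_t).
\]
By Lemma~\ref{lem:coins}, $e\sle\sum_tz_t\sle J'^{\,k}\sum_tt|_A$, so $a_Ae\sle J'^{\,k}U$. Theorem~\ref{th:abs} and substitution give $F|_A(r)\succeq-\eta$. Thus
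\begin{equation}\label{eq:e}
a_A\,e\,F|_A(r)\succeq-\eta J'^{\,k}U .
\end{equation}
For the remaining part, we use $1-e\sle1-z_t\sle\sum_{l\in t\setminus A}\bar l^{\,J'}$ and $t|_A(r)=t|_A\prod_{l\in t\setminus A}\rho_l$. Since $\bar l^{\,J'}\rho_l\sle2J\,l\,\bar l^{\,J'}\preceq2J/J'$, we get
\[
(1-e)\cdot t|_A(r)\preceq k2^k(J/J')\cdot t|_A .
\]
Expanding $F|_A(r)$ by the split and bounding $H_t|_A(r)$ now gives
\begin{equation}\label{eq:note}
a_A(1-e)\,F|_A(r)\succeq-M(J/J')\,U .
\end{equation}
By \eqref{eq:S}, \eqref{eq:e} and \eqref{eq:note},
\[
F\succeq-\Bigl(\frac MJ+m2^k\frac{MJ}{J'}+m2^k\eta J'^{\,k}\Bigr)U .
\]
Choose $J$, then $J'$, then $\eta$, all of polynomial length, so that each of the three summands is at most $\delta/3$. This proves the first claim.

\medskip\noindent\emph{3. Gaining a margin.}
Let $t=\{l_1,l_2,\dots\}$ be a term of $T$, and let $A_j=\{l_1,\dots,l_{j-1},\bar l_j\}$. As $F$ is multilinear and $F|_t=1$,
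\[
F=t+\sum_jA_j\,F|_{A_j}.
\]
Substitution in the first claim gives $F|_{A_j}\succeq-\delta\,U|_{A_j}$, and $A_j\,U|_{A_j}\sle U$. Hence $F\succeq t-k\delta U$. Take $\delta=1/(2km)$ and sum over $t$ to obtain $mF\succeq U/2$.
\end{proof}
\end{theorem}

\subsection{Removing the Multiplier}

We now have an \NNF\ for $KF$ with $K$ a large integer, and cannot divide by $K$. Away from the vertices, an integer polynomial can approximate $1/K$, in the way that von Neumann's procedure makes a fair coin from a biased one. Near the vertices, Lemma~\ref{lem:vertex} takes over.

\begin{theorem}[Cancellation]\label{th:cancel}
Let $K$ be a positive integer. If $0\sle Y\sle KX$ and $-MVY\sle X$, then $0\sle X$, at a cost polynomial in $n$, $\log K$ and $\log M$.
\begin{proof}
Let $L\ge1$ be least with $2^L\ge K$. For each $i$, the node $u_i=p_i^2+(1-p_i)^2$ is a coin with $1-u_i=2p_i(1-p_i)$. Define the nodes
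\begin{align*}
c_i&=u_i^{2^L},& g_i&=p_i(1-p_i)\sum_{j<2^L}u_i^j,\\
x_i&=p_i(1-p_i)c_i,& x_{n+i}&=g_i^L .
\end{align*}
Then $2g_i=1-c_i$. We have $2^Lx_i\sle1$ by Lemma~\ref{lem:coins}(b), and $2^Lx_{n+i}=(1-c_i)^L\sle1$. So all $Kx_j$ are coins. Lemma~\ref{lem:coins}(a) gives $1\sle Lc_i+(1-c_i)^L$, and therefore $p_i(1-p_i)\sle2^L(x_i+x_{n+i})$.

Put
\[
u=\prod_{j\le2n}(1-Kx_j),\qquad z=\frac{1-u}K=\sum_jx_j\prod_{j'<j}(1-Kx_{j'}).
\]
Then $u$ is a coin and $z$ is a node. The last formula holds for every order of the $x_j$, so $x_j\sle z$ for all $j$. Hence $V\sle2n2^Lz$.

Let $J$ be the least power of two with $J\ge2n2^LM$, and put $w=u^J$ and $h=z\sum_{j<J}u^j$. Then $Kh+w=1$, and $MVw\sle Jzw\sle h$ by Lemma~\ref{lem:coins}(b). Finally,
\[
X=h\,(KX-Y)+(h-MVw)\,Y+w\,(X+MVY),
\]
and each of the six factors on the right is a node.
\end{proof}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
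Theorem~\ref{th:rel} gives $U\sle KF$ for an integer $K$ of polynomial length, and Lemma~\ref{lem:vertex} gives $-MVU\sle F$. By Theorem~\ref{th:cancel}, $F$ is a node. The circuit rooted at this node is neutrally sound by Theorem~\ref{th:prob}.
\end{proof}

\subsection{Discussion}

It is natural to ask whether an arithmetic circuit for $F_T$ alone would suffice in Theorem~\ref{th:main}. It does for monotone \DNF s of width two, but is unlikely to in general.

\begin{theorem}[Monotone Width Two]\label{th:two}
Let $T$ be a monotone \DNF\ of width two over $n$ variables. From an arithmetic circuit of complexity $s$ for $F_T$, a neutrally sound \NNF\ for $T$ can be constructed in time polynomial in $n$ and $s$.
\begin{proof}
We may assume that $T$ has no empty term, so $F_T(0)=0$. Then $F_T=\sum_ip_iG_i$, where $G_i$ is $\partial_iF_T$ with $p_1,\dots,p_{i-1}$ set to zero. If $v_i$ is a term, this summand has the form required in a split. Otherwise $G_i$ vanishes when all neighbors of $v_i$, the variables sharing a term with it, are set to zero. Thus $G_i=\sum_jp_jG_{ij}$ over the neighbors $v_j$, where $G_{ij}$ is $\partial_jG_i$ with the earlier neighbors set to zero. This gives a signed split of polynomial complexity, and Theorem~\ref{th:main} applies.
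\end{proof}
\end{theorem}

\begin{theorem}[Need for the Split]
Suppose that every \DNF\ $T$ of width five over $n$ variables, for which $F_T$ has an arithmetic circuit of complexity $s$, has a neutrally sound \NNF\ of size polynomial in $n$ and $s$. Then the polynomial hierarchy collapses.
\begin{proof}
We adapt an argument of \citet[Section~4]{ABLV26}. Given a 3-CNF $\psi$, give every occurrence of a variable its own copy. Let $A$ say that some clause is violated, and let $B$ say that two copies of some variable differ. Then $T=A\wedge B$ is a \DNF\ of width five. Both $1-F_A$ and $1-F_B$ factor over disjoint sets of variables, which gives a circuit of polynomial complexity for $G=F_A+F_B-1$.

If $\psi$ is unsatisfiable, then $A\vee B$ is valid and $G=F_T$. If $\psi$ is satisfiable, then $G=-1$ at some vertex, so $G$ is not the value of an \NNF. A small \NNF\ with value $G$ is thus a proof of unsatisfiability, which randomized identity testing can check. This gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and the hierarchy collapses \citep{Yap83}.
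\end{proof}
\end{theorem}

Theorem~\ref{th:main} also bears on a question of \citet[Section~3.5]{KVD12}: when can a model count be turned into a sum over derivations, in which labels may repeat? The encoding they discuss changes the semiring operations and makes them expensive. An \NNF\ is an acyclic grammar over the literals, and its evaluation sums over the derivations of that grammar. For neutral tasks, small width and a small signed split are therefore a sufficient condition for an encoding by a small grammar, with $\oplus$ and $\otimes$ unchanged.

\section{AMC for Safe Queries}\label{sec:safe}

A \emph{conjunctive query} (CQ) is an existentially quantified conjunction of relational atoms, and a UCQ is a disjunction of CQs. Relation symbols may be nullary. The \emph{lineage} of a query over a finite domain $\Omega$ has one variable for each possible fact, and is true on the sets of facts that satisfy the query. Lineages of smaller databases arise by setting variables to false, which preserves neutral soundness. The query is fixed, and ``polynomial'' refers to $|\Omega|$. We identify a query with its $0/1$ indicator function on finite structures.

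A \emph{position map} $\pi$ selects one argument position in each of a set of relation symbols. The \emph{slice} $\mathcal D_a$ of a structure $\mathcal D$ consists of the facts with $a$ at the selected position, with that position deleted. For a query $Q$ on slices, $\exists_\pi Q$ is obtained by inserting one new existentially quantified variable at the selected position of every atom. It holds if and only if $Q$ holds in some slice.

\begin{definition}[Liftable Query]
The \emph{liftable} queries form the least class of constant-free UCQs that contains the nullary atoms and the following queries:
\begin{enumerate}
\item $Q_1\wedge Q_2$ and $Q_1\vee Q_2$, for liftable $Q_1,Q_2$ without a common symbol;
\item $\exists_\pi Q$, for liftable $Q$;
\item every UCQ that equals an integer linear combination of liftable queries.
\end{enumerate}
\end{definition}

These are the rules of lifted inference: independence, separator variables, and inclusion--exclusion after cancellation. We use the dichotomy of \citet{DS12} in the following form. Their preprocessing (shattering and ranking) turns a UCQ $Q$ into a constant-free UCQ $Q'$, and turns each database for $Q$ in polynomial time into one for $Q'$ with the same lineage. If their algorithm succeeds on $Q'$, then $Q$ is called \emph{safe}, and the run shows that $Q'$ is liftable. Otherwise, computing the probability of $Q$ on tuple-independent databases is \#P-hard.

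Lifted inference does not directly give a signed split. For instance, it computes the probability of $Q_1\wedge Q_2$ from those of $Q_1$, $Q_2$ and $Q_1\vee Q_2$, none of which need imply the query. Expanding a UCQ into conjunctions of its disjuncts avoids this, but those conjunctions can be \#P-hard. We therefore replace probability by a linear map that is easy on every CQ and is correct on liftable queries.

\begin{theorem}[Splits for Liftable Queries]\label{th:split}
For every fixed liftable query, one can construct in polynomial time a \DNF\ of constant width for its lineage, together with a signed split of polynomial complexity.
\begin{proof}
Let $\mathcal R$ be the ring of integer combinations of constant-free CQs, including the empty query $1$. It contains all constant-free UCQs. Every CQ is equivalent to a minimal one, which consists of a subset of its atoms and is unique up to renaming variables. Also, $c$ implies $c'$ exactly when the structure formed by the atoms of $c$ satisfies $c'$ \citep{CM77}. The minimal CQs are therefore a basis of $\mathcal R$: a nontrivial combination is nonzero on the structure of a logically weakest query occurring in it.

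\medskip\noindent\emph{1. A linear map.}
We define a linear map $E\colon\mathcal R\to\mathbb Z[p]$ by induction on the maximum arity. The \emph{components} of a CQ are its maximal sets of atoms connected through shared variables. Call a CQ \emph{$\pi$-separable} if its components have the form $\exists_\pi c_1,\dots,\exists_\pi c_r$. Let $\mathcal R^\pi$ be the span of these queries, which is a subring.

Consider structures whose selected positions hold elements of $\Omega$ and whose other positions are unrestricted. On these structures a $\pi$-separable query is the function
\begin{equation}\label{eq:tensor}
\prod_{i\le r}\Bigl(1-\prod_{a\in\Omega}\bigl(1-c_i(\mathcal D_a)\bigr)\Bigr).
\end{equation}
The slices vary independently over all finite structures. So every $f\in\mathcal R^\pi$ determines a unique element of the tensor product of the rings of the slices. Let $E_a$ be the map for the vocabulary of the slices, written in the variables of slice $a$. Define $E^\pi=\bigotimes_aE_a$ on $\mathcal R^\pi$, so that $E^\pi$ sends $\prod_af_a(\mathcal D_a)$ to $\prod_aE_a(f_a)$.

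Partition the atoms of a minimal CQ as finely as possible into \emph{blocks} that share neither variables nor symbols. Its image under $E$ is the product of the images of its blocks. For a block $c$, let
\[
E(c)=\begin{cases}
p_R&\text{if $c$ is a nullary atom $R$,}\\
E^\pi(c)&\text{if $c$ is $\pi$-separable for some $\pi$,}\\
0&\text{otherwise.}
\end{cases}
\]

\medskip\noindent\emph{2. Consistency.}
As part of the same induction, we show that the choice of $\pi$ is irrelevant and that
\begin{enumerate}
\item[(i)] $E(fg)=E(f)E(g)$ if $f$ and $g$ use disjoint sets of symbols;
\item[(ii)] $E=E^\pi$ on $\mathcal R^\pi$, for every $\pi$.
\end{enumerate}
Suppose that a block $c$ is separable for $\pi$ and for $\pi'$. If the maps agree on one symbol of a component, they select the same variable there, and so they agree on all symbols of that component. The components of a block are linked by shared symbols. Hence the maps either agree on all symbols of $c$ or differ on all of them.

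In the second case every component is $\exists_\pi\exists_{\pi'}c'_i$, where $c_i'$ has both positions deleted. The factors in the expansion of \eqref{eq:tensor} then lie in the subrings $\mathcal R^{\pi'}$ of the slices. By (ii) for the slices, $E^\pi(c)$ is the result of applying $\bigotimes_{a,b}E_{a,b}$ to
\[
\prod_i\Bigl(1-\prod_{a,b\in\Omega}\bigl(1-c_i'(\mathcal D_{a,b})\bigr)\Bigr),
\]
where the index $a,b$ refers to slicing at both positions. This expression is symmetric in $\pi$ and $\pi'$, so $E^\pi(c)=E^{\pi'}(c)$.

The conjunction of two minimal CQs over disjoint symbols is minimal, and its blocks are those of the two queries. This proves (i). For (ii), a subset of the atoms of a $\pi$-separable query is $\pi$-separable, so it suffices to consider minimal queries. Both $E$ and $E^\pi$ are multiplicative over blocks, the latter by (i) for the slices, and they agree on each block.

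\medskip\noindent\emph{3. Correctness.}
By (ii), $E(1-\exists_\pi Q)=\prod_aE_a(1-Q)$. Together with (i) and linearity, this says that $E$ obeys the same three rules as the probability of the lineage. The two agree on nullary atoms. Hence, for every liftable $Q$, the polynomial $E(Q)$ is the probability of its lineage.

\medskip\noindent\emph{4. The split.}
We claim that for every fixed CQ $c$, one can write $E(c)$ in polynomial time as $\sum_tt\,H_t$. Here each $t$ is a set of boundedly many facts that satisfies $c$, each $H_t$ is easy, and $tH_t$ is multilinear and involves only symbols of $c$. We again use induction on the maximum arity. Different blocks have disjoint variables, so their sums can be multiplied out. It remains to treat a $\pi$-separable block.

Expand \eqref{eq:tensor} according to the first slice $a_i$ in which each $c_i$ holds:
\[
E(c)=\sum_{a_1,\dots,a_r\in\Omega}\ \prod_{a\in\Omega}E_a(f_a),\qquad f_a=\prod_{i:\,a_i=a}c_i\prod_{i:\,a_i>a}(1-c_i).
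\]
Each $f_a$ is a signed sum of at most $2^r$ CQs, all of which imply every $c_i$ with $a_i=a$. Apply the induction hypothesis to these CQs. Multiply out the resulting sums for the at most $r$ slices $a_1,\dots,a_r$, and leave the other factors $E_a(f_a)$ unexpanded. Each summand now has the form $tH$, where $t$ is a union of at most $r$ bounded sets and satisfies $c$. It is multilinear because different slices have disjoint variables. The depth of the recursion depends only on $c$, so sizes and formal degrees are polynomial. This proves the claim.

By inclusion--exclusion, a liftable $Q$ is an integer combination of CQs that imply $Q$. The claim and Step~3 express the probability of its lineage as $\sum_ttH_t$, where every $t$ satisfies $Q$. Conversely, this sum equals $1$ at every model of the lineage, so every model contains some $t$. The sets $t$ thus form a \DNF\ for the lineage, and the sum is a signed split of it.
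\end{proof}
\end{theorem}

\begin{theorem}[Safe Queries]\label{th:safe}
For every fixed safe UCQ, a neutrally sound \NNF\ for the lineage can be constructed in time polynomial in the size of the database. If the lineages of some unsafe UCQ have neutrally sound \NNF s of polynomial size, then the polynomial hierarchy collapses.
\begin{proof}
The first claim follows from Theorems~\ref{th:split} and~\ref{th:main}. For the second, suppose that the $n$ variables of a lineage $T$ have rational probabilities with common denominator $q$. Then $q^nF_T(p)$ is an integer between $0$ and $q^n$. Since $q$ is invertible modulo $q^n+1$, evaluating a neutrally sound \NNF\ in the ring $\mathbb Z/(q^n+1)$ recovers this integer in polynomial time. With one circuit per domain size as advice, an unsafe query would give $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$, and the hierarchy would collapse \citep{KL80}.
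\end{proof}
\end{theorem}

\section{Conclusions and Future Work}\label{sec:concl}

For neutral labelings, evaluating an \NNF\ bottom-up is enough to handle every safe union of conjunctive queries with polynomially many semiring operations. Inclusion--exclusion is used to construct the circuit, but the circuit itself only adds and multiplies labels. The same holds for every \DNF\ of at most logarithmic width that has a signed split of polynomial complexity.

The size bounds have large exponents, and we make no claim of practical efficiency. It would be useful to know whether safe queries have neutrally sound circuits of polynomial degree, and whether the factor $2^k$ in Theorem~\ref{th:main} can be avoided. We also do not know whether Theorem~\ref{th:two} extends to monotone \DNF s of width three.

\end{document}
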